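# A DISCONTINUITY IN THE PIVOT BOUND FOR DUAL TRANSHIPMENT POLYHEDRA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adler and Cosares proved that, when all demands are positive, the simplex method with Dantzig's rule solves the dual of a transhipment problem over $G=\{N,E\}$ in at most $\min(|E|-|N|+1,\binom{|N|}{2})$ pivots, from any feasible basis. This bound is shown to be attained, and to fail exponentially under an arbitrarily small gain on the edges. For every $\mu>1$ there are generalized networks with unit demands, $O(|N|)$ edges, and the same multiplier $\mu$ on every edge, on which the method makes $\Omega(2^{|N|/4})$ nondegenerate pivots from a suitable feasible basis. These instances are deterministic Markov decision problems with discount factor $1/\mu$, for whose primal formulation the same rule is known to be strongly polynomial. For each rational $\mu>1$, it is NP-hard to decide whether the dual method ever uses a given edge. With unequal positive multipliers and demands of both signs, every pivot rule can be forced to exceed $|E|-|N|+1$ by a factor of $6/5$.

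**Key words.** linear programming, generalized network flows, Dantzig's rule, Markov decision processes

**AMS(MOS) subject classifications.** 90C05, 90C35, 90C40

## 1. Introduction

Let $G$ be a directed graph with nodes $N=\{0,1,\dots,m\}$ and edges $E$. Sending a unit of flow into edge $(i,j)$ costs $c_{ij}$ and delivers $\mu_{ij}>0$ units to node $j$. Given demands $b\in\mathbb R^m$, the generalized transhipment problem is

$$\text{GTP: Min}\sum_{(i,j)\in E}c_{ij}x_{ij}$$

$$\text{subject to: }\sum_{i:(i,j)\in E}\mu_{ij}x_{ij}-\sum_{k:(j,k)\in E}x_{jk}=b_j\quad (j=1,\dots,m),\qquad x\ge0 .$$

Its dual is

$$\text{DGTP: Max}\sum_{j=1}^m b_jy_j$$

$$\text{subject to: }\mu_{ij}y_j-y_i\le c_{ij}\quad ((i,j)\in E),\qquad y_0=0 .$$

We write DGTP($\mu$) when all multipliers equal $\mu$. DGTP(1) is the dual of the ordinary transhipment problem, and with unit demands it is the dual of the shortest paths problem. For $\mu>1$, the constraints are the Bellman inequalities of a deterministic Markov decision process with discount factor $1/\mu$ and terminal state 0.

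In [AdCo90], Dantzig's rule is shown to solve DGTP(1) with $b>0$ in at most $\min(|E|-|N|+1,\binom{|N|}{2})$ pivots. The authors trace part of the good behavior of the dual to the pre-Leontief form of the constraint matrix. Since GTP has the same form, they anticipate favorable results for it too.

On the primal side, such results have since been found. Ye ([Ye11]) proved that Dantzig's rule is strongly polynomial for Markov decision processes with a fixed discount factor. For deterministic processes, Post and Ye ([PoYe15]) removed the dependence on the discount factor, and their bounds were improved in [HKZ14]. GTP also has a strongly polynomial interior point algorithm ([DKNOV24]), and DGTP has strongly polynomial circuit diameter ([DKK26]). None of these results bounds the number of pivots made on the dual polyhedron.

Exponential lower bounds for Dantzig's rule begin with [KlMi72]. The network examples of Zadeh ([Zade73]) use exponentially large supplies and demands. The examples for decision processes in [DiMo23] use random transitions, and those of [QiYa26] use two players. Hardness of predicting the path of a simplex method is studied in [APR14], [DiSk19] and [FeSa15]. We know of no earlier superpolynomial bound for the dual method on a deterministic process with a single discount factor and unit demands.

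We show here how far the bound of [AdCo90] can be carried. In § 2 we fix notation and introduce circuits made of minimum and maximum gates. In § 3 we show that the bound is exact for $\mu=1$. In § 4 we show that, for any $\mu>1$ and unit demands, Dantzig's rule can be made to evaluate such a circuit over a whole range of inputs. In § 5 we deduce the main result, an exponential lower bound for every $\mu>1$, together with the hardness result. So for these problems Dantzig's rule is polynomial on the primal and exponential on the dual. In § 6 we give a smaller lower bound that holds for all pivot rules, using unequal multipliers and demands of both signs.

## 2. Preliminaries

A *basis* $B$ is a set of $m$ edges whose columns in GTP are linearly independent. It determines a solution $y$, at which its constraints are binding, and a *basic flow* $x$, supported on $B$ and satisfying the equations of GTP. We call $B$ *feasible* if $y$ is feasible for DGTP. The basic flow may have negative entries.

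If $z_e$ denotes the slack of edge $e$ at an arbitrary point $y$, then

$$b^Ty=\sum_{e\in B}x_e(c_e-z_e).$$

So the *reduced cost* of dropping $e$ from $B$ is $-x_e$. A pivot increases $z_e$, keeping the rest of $B$ binding, until another edge becomes binding and enters. *Dantzig's rule* drops an edge of largest reduced cost, provided that this cost is positive. When all multipliers are equal, the choice is the same whether flow is measured at the tails of the edges or at their heads.

An edge of a rooted tree is *upward* if it points toward the root, and *downward* otherwise. For $\mu=1$, bases are spanning trees, which we root at node 0. If also $b>0$, the edges of positive reduced cost are the upward ones, and the reduced cost of such an edge is the total demand of the subtree that it cuts off.

**PROPOSITION 1** ([AdCo90, Theorem 4]). *If an instance of* DGTP(1) *with $b>0$ has an optimal solution, the simplex method with Dantzig's rule finds one from any feasible basis in at most $\min(|E|-|N|+1,\binom{|N|}{2})$ pivots.*

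A *circuit* consists of *signals*, which are functions of a real parameter $s$, arranged in layers $0,\dots,L$. Layer 0 consists of the two signals $0$ and $s$. Each signal in a later layer is the output of a *gate* of one of the forms

$$f+\alpha,\qquad \min(f+\alpha,\ g+\beta),\qquad \max(f+\alpha,\ g+\beta).$$

Here $f$ and $g$ are distinct members of the preceding layer, and $\alpha,\beta$ are constants. Gates of the first form are *copy gates*. We call $f+\alpha$ and $g+\beta$ the *arguments* of the gate. The *width* $\omega$ is the largest number of signals in a layer.

Every signal is continuous and piecewise linear, with slopes 0 and 1. A gate *switches* at $s$ if it has two arguments and they are equal there. The circuit is *generic* if there are finitely many switches and no two occur at the same $s$.

Near a switch of a generic circuit, the two arguments are linear and have different slopes. We call the one of slope 0 *slow* and the one of slope 1 *fast*. As $s$ increases through the switch, a minimum gate abandons its fast argument, while a maximum gate abandons its slow argument.

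**LEMMA 1.** *Let the constants of a circuit, one for each argument, be $\alpha_1,\alpha_2,\dots$, and suppose they are multiples of $1/8$. Adding $3^{-j}/16$ to $\alpha_j$, for every $j$, makes the circuit generic and changes each argument by less than $1/32$.*

*Proof.* The changes sum to less than $1/32$, which gives the second claim.

Suppose a gate of the new circuit switches at $s$. Trace each of its arguments back to layer 0, always through an argument that attains the output. Equating the results gives

$$\varepsilon s=\sum_j\varepsilon_j\,(\alpha_j+3^{-j}/16),\qquad \varepsilon,\varepsilon_j\in\{0,1,-1\}.$$

In the last layer having a nonzero $\varepsilon_j$, the nonzero coefficients are exactly those of the switching gate.

The right side differs from the nearest multiple of $1/8$ by $\sum_j\varepsilon_j3^{-j}/16$. Balanced ternary expansions are unique, so its value determines all the $\varepsilon_j$. In particular it is nonzero. Hence $\varepsilon\ne0$, and we may take $\varepsilon=1$. It follows that $s$ has finitely many possible values, and that each determines the gate. $\square$

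## 3. The number of pivots when $\mu=1$

We first check that both terms in Proposition 1 can be attained at once.

**THEOREM 1.** *For every $m\ge1$ and all demands $b_1>\dots>b_m>0$, there is an instance of* DGTP(1) *and a feasible basis from which Dantzig's rule makes exactly*

$$|E|-|N|+1=\binom{|N|}{2}$$

*pivots.*

*Proof.* Take an edge $(i,j)$ of cost $ij$ for $0\le j<i\le m$, and an edge $(0,j)$ of cost $(m+1)j$ for $1\le j\le m$. Then $|E|-m=\binom{m+1}{2}$.

For $1\le j\le m+1$, let $T^j$ consist of the edges $(0,i)$ for $1\le i<j$ and the edges $(i,j-1)$ for $j\le i\le m$. Its solution has $y_i=(j-1)(m+1-i)$ for $i\ge j$. The tree $T^1$ gives the feasible solution $y=0$, and $T^{m+1}$ has no upward edges. We show that the rule takes $m-j+1$ pivots to go from $T^j$ to $T^{j+1}$.

At $T^j$ it drops $(j,j-1)$. Suppose inductively that it has just dropped $(k,j-1)$, and that the rising nodes are $j,\dots,k$, joined by the edges $(l,j)$ for $j<l\le k$. As the tail of an edge, node 0 behaves like a node numbered $m+1$. With this convention, the edges into the rising set are the $(i,l)$ with $j\le l\le k<i\le m+1$.

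Edge $(i,j)$ becomes binding when $y_j=(j-1)(m+1)+i$. For $l>j$, edge $(i,l)$ becomes binding at the larger value $y_j=(j-1)(m+1-i)+il+lj$. So $(k+1,j)$ enters.

If $k=m$, the new tree is $T^{j+1}$. Otherwise the upward edge $(k+1,j-1)$ now cuts off $\{j,\dots,k+1\}$, while every other upward edge cuts off a single node $i>j$. So $(k+1,j-1)$ is dropped next, completing the induction. Summing over $j$ gives the result. $\square$

## 4. Networks that evaluate circuits

Fix $\mu>1$ and a generic circuit of width $\omega$, with switches at $s_1<\dots<s_r$, where $r\ge1$. Choose any $s_{r+1}>s_r$. We construct an instance of DGTP($\mu$) with unit demands.

Each node $v\ne0$ receives an integer *depth* $d(v)$, and we put $Y_v=\mu^{d(v)}y_v$. A *link of length* $\ell$ is an edge $(i,j)$ with $d(j)=d(i)+1$ and cost $\mu^{-d(i)}\ell$. Its constraint is

$$Y_j-Y_i\le\ell .$$

The network has the following parts.

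(a) There are two directed paths $q_0,q_1,q_2,q_3$ and $p_0,p_1,p_2,p_3$ of links of length 0, with depths given by the subscripts. The first path carries the signal $0$, and the second carries the signal $s$. Nodes $q_3$ and $p_3$ represent layer 0.

(b) There is an edge $(p_0,q_0)$ of cost 0, called the *driver*. It is not a link.

(c) There are $3\omega$ *ballast* nodes at depth 1. Each is entered by a link of length 0 from $q_0$ and carries the signal $0$.

(d) Each signal in layer $t\ge1$ is represented and carried by a node $v$ at depth $t+3$.

- For a copy or minimum gate, each argument $f+\alpha$ gives a link of length $\alpha$ from the node representing $f$ to $v$.
- For a maximum gate, two more nodes carry the output: $h$ at depth $t+1$ and $h'$ at depth $t+2$. There are links $(h,h')$ and $(h',v)$ of length 0. Each argument $f+\alpha$ gives a link of length $-\alpha$ from $h$ to the node representing $f$.

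Let $f_v$ be the signal carried by $v$, and define a curve $y(s)$ by

$$Y_v(s)=\frac{s}{\mu-1}+f_v(s).$$

Each $y_v(s)$ is strictly increasing. The last part of the network uses this curve.

(e) For each $v\ne0$ there is an edge $(0,v)$ of cost $\mu y_v(s_{r+1})$.

We assign each link an *owner*. The two argument links of a maximum gate are owned by its node $h$, and every other link is owned by its head. The other end of a link is a *parent* of the owner. Each node other than $0,p_0,q_0$ owns one or two links, and repeatedly passing to a parent leads to $p_0$ or $q_0$. Induction on the layers gives the following fact.

$(*)$ If $v$ represents a signal, then every proper ancestor of $v$ has depth less than $d(v)$.

**LEMMA 2.** *The point $y(s)$ is feasible for $s\le s_{r+1}$, and $y(s_{r+1})$ is the unique optimal solution. For $k\le r$, the edges binding at $y(s_k)$ form a basis $B_k$. It consists of the driver and a tree $T_k$ of links spanning $N\setminus\{0\}$.*

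*Proof.* The driver is always binding, because $\mu s/(\mu-1)=s/(\mu-1)+s$. If a node owns one link, that link is always binding. If it owns two, both constraints hold, and a link is binding exactly when its argument attains the output of the gate. The edges of (e) are slack for $s<s_{r+1}$. They imply $y\le y(s_{r+1})$ for every feasible $y$, which proves the claim of optimality.

When $s$ is not a switch, the binding links therefore form two trees, one containing $q_0$ and one containing $p_0$. Signals have slope 0 in the first tree and slope 1 in the second. At $s_k$ exactly one more link is binding. It joins the two trees, since the switching gate has one slow and one fast argument.

The resulting tree determines $Y$ up to an additive constant. The driver determines that constant, since $\mu\ne1$. $\square$

The next lemma is the main step. Its estimates hold for all $\mu>1$, so the network need not grow as $\mu$ approaches 1.

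**LEMMA 3.** *At $B_k$, the link of the argument abandoned at $s_k$ has positive reduced cost, strictly larger than that of any other edge.*

*Proof.* Let $x$ be the basic flow and $\xi$ its value on the driver. Put $X_e=\mu^{-d(i)}x_e$ for each link $e=(i,j)$. Put $w_v=\mu^{-d(v)}$ and $W=\sum_{v\ne0}w_v$.

Multiply the equation of node $v$ by $w_v$. It then says that the net inflow of $X$ at $v$ is $w_v$, except that it is $w_v-\mu\xi$ at $q_0$ and $w_v+\xi$ at $p_0$. Summing over the nodes gives

$$\xi=\frac{W}{\mu-1}>0. \tag{1}$$

In particular, the driver has negative reduced cost.

Root $T_k$ at $q_0$, and let $P$ be its path from $q_0$ to $p_0$. For a link $e=(i,j)$ of $T_k$, let $C_e$ be the set of nodes that it cuts off from $q_0$. The net inflow of $X$ into $C_e$ is $w(C_e)+\xi$ if $e$ is on $P$, and $w(C_e)$ otherwise. So the links of positive reduced cost are the upward ones, and for them

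$$-x_e=\begin{cases}\mu^{d(i)}\,(\xi+w(C_e)) & e\in P,\\[2pt] \mu^{d(i)}\,w(C_e) & e\notin P.\end{cases} \tag{2}$$

Consider first the upward links of $P$. We have $0<w(C_e)<W$, and $\xi+W=\mu\xi$ by (1). Hence

$$\mu^{d(i)}\xi<-x_e<\mu^{d(i)+1}\xi . \tag{3}$$

So a link with a deeper tail always has the larger reduced cost. Among links whose tails have equal depth, (2) favors the one met first on $P$.

The path $P$ runs through ancestors of the slow argument, then through the two links of the switching gate, and then through ancestors of the fast argument. Let the gate be in layer $t\ge1$.

*Case 1. The gate is a minimum.* By $(*)$, its output node is the unique deepest node of $P$. The path reaches it by the link of the slow argument, which is downward, and leaves by the link of the fast argument, which is upward. The latter therefore has the largest reduced cost on $P$. Its tail has depth $t+2$.

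*Case 2. The gate is a maximum.* Let $u$ and $u'$ represent the signals in the slow and fast arguments. By $(*)$, they are the only nodes of $P$ at the greatest depth, $t+2$. Four links of $P$ have tails at depth $t+1$. In order, they are:

- the link owned by $u$, which is downward;
- $(h,u)$, which is upward;
- $(h,u')$, which is downward;
- the link owned by $u'$, which is upward.

So $(h,u)$, the link of the slow argument, has the largest reduced cost on $P$.

In both cases the best link of $P$ is the one claimed, and its tail has depth at least 2. The ballast nodes give $W>3\omega/\mu$. By (1) and (3), its reduced cost exceeds

$$\mu^2\xi>\frac{3\omega\mu}{\mu-1}. \tag{4}$$

Now let $e$ be an upward link of $T_k$ off $P$. Then $C_e$ consists of the owner of $e$ and the nodes that descend from it through binding links. Since $e$ is upward, its owner is its tail, so the owner is the node $h$ of a maximum gate. All nodes of $C_e$ come from part (d) and have depth at least $d(h)$. Part (d) has at most $3\omega$ nodes at any one depth. By (2),

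$$-x_e<3\omega\sum_{j\ge0}\mu^{-j}=\frac{3\omega\mu}{\mu-1}.$$

Comparison with (4) completes the proof. $\square$

**THEOREM 2.** *Started at $B_1$, the simplex method with Dantzig's rule visits $B_1,\dots,B_r$ in order and then moves to the optimal solution $y(s_{r+1})$. These $r$ pivots are nondegenerate, and in each the edge to be dropped is unique.*

*Proof.* By Lemma 3, the rule drops from $B_k$ the one link that becomes slack as $s$ passes $s_k$. The other $m-1$ edges of $B_k$ stay binding along the segment from $y(s_k)$ to $y(s_{k+1})$, so the pivot follows this segment. No other edge becomes binding before its end. If $k<r$, the edges binding there are exactly those of $B_{k+1}$. $\square$

## 5. The number of pivots when $\mu\ne1$

It remains to choose a small circuit with many switches. We use repeated folding of an interval, a standard way to produce many linear pieces (see, e.g., [Telg16]).

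**THEOREM 3.** *For every real $\mu>1$ and every integer $K\ge1$, there is an instance of* DGTP($\mu$) *with unit demands, $4K+15$ nodes, $10K+27$ edges and a finite optimum, and a feasible basis from which Dantzig's rule makes at least $2^{K+1}-2$ nondegenerate pivots. The graph does not depend on $\mu$.*

*Proof.*  Let $\theta_k=2^{K-k}$. Starting from $f_0=0$ and $g_0=s$, define, for $k=1,\dots,K$,

$$f_k=\min(f_{k-1}+\theta_k,\ g_{k-1}),\qquad g_k=\max(f_{k-1}+\theta_k,\ g_{k-1}). \tag{5}$$

The differences $\delta_k=g_k-f_k$ satisfy $\delta_0=s$ and $\delta_k=|\delta_{k-1}-\theta_k|$. By induction, for $k\ge1$ and $0\le s\le2^K$, the value $\delta_k(s)$ is the distance from $s$ to the nearest odd multiple of $\theta_k$.

The interval $[0,2^K]$ contains $2^{k-1}$ odd multiples $s^*$ of $\theta_k$. For each of them, the difference $\delta_{k-1}-\theta_k$ between the arguments in layer $k$ is $1/2$ at one of the points $s^*\pm1/2$ and $-1/2$ at the other.

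Apply Lemma 1. These signs are preserved, so each of the two gates in layer $k$ switches within $1/2$ of each $s^*$. The resulting generic circuit has

$$r\ge2\sum_{k=1}^K2^{k-1}=2^{K+1}-2$$

switches, and Theorem 2 applies.

Since $\omega=2$, parts (a)–(c) have 14 nodes and 13 edges. Each layer adds 4 nodes and 6 links. Part (e) adds node 0 and $4K+14$ edges. $\square$

Further edges of sufficiently large cost never become binding on this path. So the same number of pivots occurs on a complete directed graph.

Proposition 1 has a counterpart for negative demands, also noted in [AdCo90]. That counterpart fails on the other side of $\mu=1$.

**COROLLARY 1.** *Theorem 3 holds for every $0<\mu<1$, with all demands equal to $-1$.*

*Proof.* Take the instance for $1/\mu$, replace $y$ by $-y$, and multiply every constraint by $\mu$. This reverses the edges, negates the demands and makes every multiplier $\mu$. All reduced costs are scaled by the same positive factor. $\square$

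The longest monotonic distance between feasible bases is proposed in [AdCo90] as a further measure of these polyhedra. It is exponential even for shortest paths. Thus the long paths are already present at $\mu=1$, where Dantzig's rule avoids them.

**COROLLARY 2.** *There is an instance of* DGTP(1) *with unit demands, $4K+8$ nodes and a finite optimum that admits a sequence of $2^{K+1}-3$ strictly improving pivots.*

*Proof.* Build parts (a) and (d) with $\mu=1$, for the same circuit, and identify $q_0$ with node 0. Add edges of large cost from node 0 to all nodes not already entered from it. Put $y_v(s)=f_v(s)$. As in Lemma 2, the links binding at a switch form a spanning tree, and the trees of consecutive switches differ in one edge. The objective increases strictly with $s$. $\square$

Theorem 2 applies to arbitrary generic circuits, so the method can also be made to carry out a search. Disser and Skutella ([DiSk19]) obtained a result of this kind for the primal simplex method on general minimum cost flow problems.

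**THEOREM 4.** *Fix a rational $\mu>1$. Given an instance of* DGTP($\mu$) *with unit demands, a feasible basis and an edge $e$, it is NP-hard to decide whether $e$ belongs to some basis visited by Dantzig's rule. This holds however ties are broken.*

*Proof.* We reduce from satisfiability of a formula in conjunctive normal form with $K$ variables. Continue (5) for one more layer, with $\theta_{K+1}=1/2$. Put $\Theta_k=\theta_1+\dots+\theta_k$ and $u_k=(\delta_{k-1}-\theta_k)/2$. Since $f_k+g_k=s+\Theta_k$,

$$g_{k-1}-\frac{\Theta_k}{2}=\frac s2+u_k,\qquad f_{k-1}+\theta_k-\frac{\Theta_k}{2}=\frac s2-u_k .$$

Assign the value $u_k$ to the $k$th variable and $-u_k$ to its negation. Using copy gates to carry signals between layers, a circuit of polynomial size computes

$$F=\frac s2+\min_{\text{clauses}}\ \max_{\text{literals}}(\pm u_k),\qquad R=g_{K+1}-\frac{\Theta_{K+1}}2=\frac s2+\frac{\delta_{K+1}}2 .$$

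Add a final gate $\min(F,\ R+1/8)$.

Suppose the formula is unsatisfiable. For any $s$, declare variable $k$ true when $u_k>0$. Some clause is false, so $F\le s/2\le R$. Thus $R+1/8-F\ge1/8$ for all $s$.

Suppose instead that there is a satisfying assignment. Set $\delta_K=1/2$, and successively set $\delta_{k-1}=\theta_k\pm\delta_k$, with the plus sign when variable $k$ is true. Each $\delta_k$ is an odd multiple of $1/2$ in $(0,\theta_k)$, so these are the actual values at $s=\delta_0$. There every true literal has value at least $1/4$, and $\delta_{K+1}=0$. Thus $R+1/8-F\le-1/8$ at this $s$.

Apply Lemma 1, which preserves these signs, and build the network of § 4. Let $e$ be the link of the argument $R+1/8$. The network has polynomial encoding length. For $s_{r+1}$ we may take one plus the sum of the absolute values of the constants. The basis $B_1$ is found by one ratio test, starting from $y(-s_{r+1})$.

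Every link that is binding for some $s$ belongs to some $B_k$. Conversely, by Theorem 2 the method visits only the points $y(s_k)$, so every link that it uses is binding for some $s$. Hence it uses $e$ if and only if the formula is satisfiable. $\square$

## 6. The monotonic distance for unequal multipliers

The preceding lower bounds concern one pivot rule. We now show that positive multipliers can put the Hirsch bound, $|E|-|N|+1$, out of reach of every rule. Todd ([Todd80]) disproved the monotonic Hirsch Conjecture for general polytopes, starting from the four-dimensional example of [KlWa67]. We follow their idea of making the first and last pivots incompatible, but within the class DGTP.

**THEOREM 5.** *For every $k\ge1$, there is an instance of* DGTP *with positive multipliers, demands of both signs, a bounded feasible region and $|E|-|N|+1=5k$, having the following property. From a certain feasible basis, every sequence of pivots that reaches the optimum without decreasing the objective has length at least $6k$.*

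*Proof.* Consider first the eight constraints

$$\begin{array}{llll}
e_1:& y_2/3-y_1\le0,\qquad & a_1:& 2y_3-y_4\le1,\\
e_2:& y_1/3-y_2\le0, & a_2:& 2y_4-y_3\le1,\\
e_3:& y_3/5-y_1\le0, & a_3:& 5y_4-y_1\le4,\\
e_4:& y_4/5-y_2\le0, & a_4:& 5y_3-y_2\le4.
\end{array}$$

Let $\varphi=-y_1-y_2+6y_3+6y_4$, the sum of the left sides of the $a_i$. Its unique maximum is at $(1,1,1,1)$, where exactly the $a_i$ are binding. Start at the origin, where exactly the $e_i$ are binding.

We claim that at least five pivots are needed. Otherwise there are four, each exchanging some $e_i$ for some $a_j$.

At the origin, dropping $e_3$ or $e_4$ decreases $\varphi$. By the symmetry $(y_1,y_3)\leftrightarrow(y_2,y_4)$, we may assume that $e_2$ is dropped. This leads to $(1,3,5,15)/25$, where $a_2$ enters. So the basis preceding the optimal one contains $a_2$ and not $e_2$.

The neighbors of the optimal basis that contain $a_2$ are as follows.

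| Edge removed | Edge added | Solution |
|---|---|---|
| $a_1$ | $e_2$ | $(15,5,21,23)/25$ |
| $a_3$ | $e_2$ | $(3,1,1,1)$ |
| $a_4$ | $e_1$ | $(1,3,1,1)$ |

Hence the third pivot ends at $(1,3,1,1)$, where $\varphi=8$, and $e_1$ is kept until then. The second pivot must therefore drop $e_3$ or $e_4$. Dropping $e_3$ moves in the direction $-(1,3,30,15)$, which decreases $\varphi$. Dropping $e_4$ leads to $(3,9,15,19)/23$, where $\varphi=192/23>8$, so the third pivot would decrease $\varphi$. This proves the claim.

Now add a variable $y_5$ and the constraints $y_1-y_5\le0$ and $y_5-y_3\le20$. The first eight constraints imply $y_1,y_2\ge0$ and $y_3,y_4\le1$. So $0\le y_1\le y_5\le y_3+20\le21$, and $e_1$ and $a_1$ then bound $y_2$ and $y_4$.

Use the objective $\varphi+\epsilon y_5$, and start at the origin. For small $\epsilon>0$, the optimum is $(1,1,1,1,21)$, and a pivot that does not decrease this objective does not decrease $\varphi$. Thus $\varphi\ge0$ throughout, which gives $y_1\le12$ and $y_3\ge-1$. The two new constraints are therefore never binding together.

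It follows that each basis visited consists of a feasible basis of the first system and exactly one new edge. Five pivots are needed for the former, and a sixth to exchange the latter. Here $m=5$ and $|E|=10$.

Finally, take $k$ copies on disjoint variables and add their objectives. Each pivot affects only one copy. $\square$

## 7. Remarks

Using scale to steer Dantzig's rule goes back to [KlMi72]. In § 4 the only scale available is the common multiplier, and one might expect its influence to vanish as $\mu$ tends to 1. Equation (1) shows why it does not. The bases $B_k$ draw no flow from node 0, but meet the demand by sending $W/(\mu-1)$ units around a cycle. A single factor of $\mu$ on this flow is then worth the entire demand $W$.

Our starting bases are chosen to be bad, as Proposition 1 permits, and the costs depend on $\mu$. We have not determined the behavior of Dantzig's rule when $\mu<1$ and $b>0$. Nor do we know whether some other rule meets the bound $|E|-|N|+1$ for all positive multipliers when $b>0$, since the proof of Theorem 5 uses negative demands. Finally, predicting the path of Dantzig's rule is PSPACE-complete for general linear programs ([FeSa15]), and it would be interesting to know whether Theorem 4 can be strengthened in the same way.
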